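# Componentwise stable algorithms for equilibrium systems with exact integer constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equilibrium system contains two kinds of data. Its constraint matrix is often an exactly known integer matrix, whereas its physical parameters are inexact and may differ by many orders of magnitude. We ask that every computed component agree, to small relative error, with the exact solution of a system that has the same constraint matrix and only small relative changes in the parameters. For $m$ positive diagonal weights and an integer constraint matrix of full column rank, we attain this in $O(m^3)$ operations. The error is the unit roundoff times a polynomial in $m$ and in a given bound of Stewart's type, which can be taken to be 1 for networks. A slower polynomial algorithm attains the same property for every nonsingular linear system built from integer data and from real parameters that each enter with rank one. Its error bound depends only on the dimension and the unit roundoff. Both algorithms are deterministic. They use exact arithmetic on the integer data and on exponents, and working precision for everything else.

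## 1 Exact constraints and inexact parameters

Consider the equilibrium system

$$
D x-Ay=b,\qquad A^Tx=c, \tag{1}
$$

where $A$ is $m\times n$. In an electrical network, $A$ records the wiring and carries no uncertainty. The resistances $D$ and the sources $b,c$ are measured quantities. It is therefore natural to ask that rounding errors be attributable to $D,b,c$ alone.

Vavasis [1992] treated the case in which $D$ is positive diagonal and $c=0$. His hybrid method computes $y$ with a normwise error bound independent of $D$. He showed that an ideal bound would hold for any algorithm whose errors could be attributed to $D$ and $b$, but knew of no such algorithm. He also doubted that $x$ or $y$ could be computed accurately when both kinds of source are present.

We construct such algorithms, allowing a final small relative error in each component of the answer. We work under the following assumptions.

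**A1.** *The constraint matrix has integer entries.*

**A2.** *Each floating-point operation has relative error at most a known $u$. There is no overflow or underflow. Comparisons, reading an exponent, and scaling by a power of two are exact.*

**A3.** *Integer arithmetic is exact. It is used only on exponents and in fraction-free elimination on the constraint matrix.*

Operation counts include both kinds of arithmetic. For a network, the elimination in A3 stores only the numbers $0,\pm1$.

Absolute values, inequalities and quotients of vectors are entrywise. An unmarked norm is the $\infty$-norm. We write $\lfloor t\rfloor_2$ for the largest power of two not exceeding $t>0$. Both $\lfloor0\rfloor_2$ and an empty maximum are zero.

Let $\bar A$ be $A$ with an $n\times n$ identity matrix appended below it. Let $\kappa_A$ be the largest absolute entry of the matrices $\bar A\bar A_I^{-1}$, where $\bar A_I$ runs over the nonsingular $n\times n$ submatrices. These matrices, padded with zero columns, are limits of the scaled projections of Stewart [1989]. Hence $\kappa_A$ is at most Stewart's constant $\bar\chi_{\bar A}$. If $A$ is totally unimodular, as it is for a network, then $\kappa_A=1$.

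**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Let $A$ be an integer matrix of rank $n$, let $D$ be positive diagonal, let $b,c$ be arbitrary, and let a bound $\kappa\ge\kappa_A$ be given. Suppose $\epsilon=(2m\kappa)^Cu\le1/4$. In $O(m^3)$ operations the algorithm returns $\hat x,\hat y$ with*

$$
|\hat x-x'|\le\epsilon|x'|,\qquad |\hat y-y'|\le\epsilon|y'|,
$$

*where $(x',y')$ solves (1) exactly for the same $A$ and for data satisfying*

$$
|D'-D|\le\epsilon|D|,\qquad |b'-b|\le\epsilon|b|,\qquad |c'-c|\le\epsilon|c|.
$$

Thus every current and every potential, however small, is correct to high relative accuracy for one nearby circuit with the same wiring. The cost has the same order as dense Gaussian elimination on (1).

Our second theorem dispenses with positivity and with the form (1). A **mixed system**, in the spirit of Murota and Iri [1985], has unknowns $z\in\mathbb R^N$ and consists of

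* $N-r$ exact equations $Zz=0$, with $Z$ an integer matrix, and
* $r$ **laws**, the $k$th being either $z_i=d_kz_j$ with $i\ne j$, or a source law $z_i=d_k$.

No unknown occurs in two laws. We call $\hat z$ an **$\epsilon$-solution** if there are parameters $d'$ and an exact solution $z'$ of the system with those parameters such that

$$
|d'-d|\le\epsilon|d|,\qquad |\hat z-z'|\le\epsilon|z'|.
$$

Let $\Delta\ge1$ be the largest absolute subdeterminant of $Z$.

**Theorem 2.** *There are an absolute constant $C$ and a deterministic algorithm that computes an $\epsilon$-solution of every nonsingular mixed system, provided $\epsilon=(2N)^Cu\le1/4$. The number of operations is bounded by a polynomial in $N$, $\log\Delta$ and $\log(1/u)$, independently of the parameters.*

Mixed systems include all systems

$$
\Big(G+\sum_k d_k\,g_kh_k^T\Big)x=\sum_l d_l f_l
$$

with $G,g_k,h_k,f_l$ integer and with separate parameters on the two sides. One introduces unknowns for $h_k^Tx$, for $d_kh_k^Tx$, and for each $d_l$. Here are some instances.

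| Problem | Kept exact | Perturbed relatively |
|---|---|---|
| (1) with $D$ indefinite, block diagonal or full | $A$ and the zeros of $D$ | individual entries of $D,b,c$ |
| Circuits with controlled sources | wiring | resistances, gains, sources |
| Stiffness matrices $\sum d_kg_kg_k^T$ | integer vectors $g_k$ | stiffnesses, loads |
| Stationary distributions | conservation of probability | transition rates, normalization |

Section 2 compares these theorems with earlier work. Sections 3–5 prove Theorem 1, and Section 6 proves Theorem 2. Section 7 draws consequences for the forward error.

## 2 Earlier notions of stability

Forward bounds independent of $D$ rest on the theorem of Stewart [1989] and Todd [1990]. After Vavasis [1992], such bounds were obtained by Hough and Vavasis [1997] and pursued with iterative methods by Bobrovnikova and Vavasis [2001]. They are normwise, and they require positive weights and $c=0$.

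The customary backward error results perturb $A$. This is true of the rowwise analysis of Cox and Higham [1998]. It is also true of the componentwise error of Oettli and Prager [1964], which Skeel [1980] showed to be small after iterative refinement, under hypotheses on conditioning and scaling.

Even an entrywise relative perturbation of $A$ can destroy the solution. Take

$$
A=\begin{pmatrix}1&-1\\1&-1\\1&0\\0&1\end{pmatrix},\quad D=\operatorname{diag}(\delta,\delta,1,1),\quad b=(1,0,0,0)^T,\quad c=0.
$$

As $\delta\to0$, the solution $y$ tends to $(-1/4,1/4)^T$. If the $(2,1)$ entry of $A$ is replaced by $1+u$, the first two rows determine the limit, and $y_1$ tends to $1/u$. So an Oettli–Prager error of $u$ permits a meaningless answer.

Higham and Higham [1992] defined backward errors for systems that depend linearly on parameters. Ahmad and Khatun [2025] give formulas for saddle-point systems. These results measure the error of a given answer, but do not produce an answer for which it is small.

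Accurate algorithms are known for particular classes, such as Markov chains and scaled totally unimodular matrices; see Grassmann, Taksar and Heyman [1985] and the survey of Demmel, Dumitriu, Holtz and Koev [2008]. They use special properties of each class to avoid cancellation, which a general mixed system does not permit. Exact rational arithmetic solves any mixed system, but its cost grows with the range of the exponents. We have found no earlier algorithm with the guarantee of Theorem 1, even for resistor networks.

## 3 Bases of the constraint space

Let $L=\ker Z$, with $Z$ of full row rank. A set $B$ of indices is a **basis** if $z\mapsto z_B$ is a bijection from $L$ to $\mathbb R^B$. Its **tableau** is the matrix $T$ with $z=Tz_B$ for $z\in L$. Storing $z_B$ in floating point specifies an *exact* member of $L$. This is how we keep the constraints unperturbed.

We use the following standard facts. Let $\pi(B)$ be the absolute determinant of the columns of $Z$ outside $B$, so that $1\le\pi(B)\le\Delta$. If $i\notin B$ and $T_{ij}\ne0$, then exchanging $j$ for $i$ gives a basis and multiplies $\pi$ by $|T_{ij}|$. An exchange takes $O(N^2)$ operations on integers of magnitude $O(\Delta^2)$ (Edmonds [1967]). Thus we know the zeros of $T$ exactly, and we can round its other entries with relative error $O(u)$.

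Given positive weights $w$, call $B$ **light** if it minimizes $\prod_{j\in B}w_j$. Equivalently,

$$
T_{ij}\ne0\quad\Longrightarrow\quad w_j\le w_i. \tag{2}
$$

The greedy algorithm finds a light basis in $O(N^3)$ operations. Part (a) of the next lemma is the observation behind Vavasis's choice of nullspace basis. Part (b) is a volume argument as in Knuth [1985].

**Lemma 1.** *Let the weights be powers of two.*

(a) *If $B$ is light and all $|T_{ij}|\le\kappa$, then $|T_{ij}|w_j/w_i\le\kappa$. Hence $\|z/w\|\le N\kappa\|z_B/w_B\|$ for $z\in L$.*

(b) *A basis with all $|T_{ij}|w_j/w_i\le3$ can be found in $O(N^3+N^2\log\Delta)$ operations.*

**Proof.** Part (a) follows from (2). For (b), start with a light basis and exchange whenever a computed value of $|T_{ij}|w_j/w_i$ exceeds $5/2$. Each exchange at least doubles $\pi(B)/\prod_{j\in B}w_j$. This quantity never exceeds $\Delta$ times its initial value, so there are at most $\log_2\Delta$ exchanges. ∎

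## 4 Refinement with a moving basis

Suppose that a mixed system is well conditioned in some known scaling. We show how to turn normwise accuracy in that scaling into an $\epsilon$-solution.

Let powers of two $\sigma_1,\dots,\sigma_N$ be given. In this section $z_i$ denotes the original unknown divided by $\sigma_i$, and $L$ denotes the correspondingly scaled space. The symbol $T$ still denotes an unscaled tableau, so that

$$
z_i=\sum_{j\in B}T_{ij}\frac{\sigma_j}{\sigma_i}z_j. \tag{3}
$$

Write the scaled laws as $Mz=f$. A source law reads $z_i=f_k$, and any other law reads $z_i-\mu_kz_j=0$.

**Theorem 3.** *Suppose that $1\le|\mu_k|\le4$ for all two-term laws. Let $\kappa,K\ge1$ be given such that all tableau entries have magnitude at most $\kappa$ and*

$$
\|z\|\le K\|Mz\|\qquad\text{for all }z\in L. \tag{4}
$$

*Then an $\epsilon$-solution can be computed in $O(N^3)$ operations, provided $\epsilon=(2N\kappa K)^Cu\le1/4$. Here $C$ is an absolute constant.*

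The algorithm lowers a level $\theta$ through the magnitudes of the solution. When an unknown is found to have size about $\theta$, its law is no longer enforced, and the remaining residual of that law becomes backward error. Settling large variables first is familiar from Tardos [1986]. The difficulty here is that rounding errors in the large unknowns reach the small ones through the exact equations. We control this by changing the basis as $\theta$ falls.

### 4.1 The algorithm

Put $\lambda=N\kappa$. Let $Q$ be the matrix of (3) for a basis that is light for $\sigma$. Then $\|Q\|\le\lambda$. Since $Q$ contains an identity matrix, (4) gives $\|(MQ)^{-1}\|\le K$.

We factor $MQ$ once by Householder's method. Given $\rho$, we can then approximate the vector $h\in L$ with $Mh=\rho$ in $O(N^2)$ operations. By the standard analysis (Higham [2002], Chapter 19), the result satisfies

$$
\|\hat h-h\|\le(2N\kappa K)^{O(1)}u\,\|\rho\|. \tag{5}
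$$

Let $\gamma=(2N\kappa K)^{C_0}u$, with $C_0$ the absolute constant needed in Lemma 2 below. Put $J=1000NK$ and $\tau=J\gamma$. Let $H$ be the least power of two with $H\ge30\lambda J$. Taking $C$ large enough ensures that

$$
H\tau\le1,\qquad \gamma+2\lambda\tau\le\frac1{500N}. \tag{6}
$$

Each index is **free** or **frozen** and has a scale $s_i$. A free index has $s_i=\theta$. A frozen index keeps as its scale the level at which it was frozen, although its value $z_i$ may still change. The indices of one law are frozen together. That law is **open** before this happens and **closed** afterwards, and its scale is that of its indices.

We maintain a basis $B$ that is light for the weights $\sigma_is_i$. We store $z_B$, and $z$ denotes the exact member of $L$ that it determines.

If $f=0$, return zero. Otherwise start with $z=0$, all indices free, $B$ light for $\sigma$, and $\theta=H\lfloor\|f\|\rfloor_2$. Then repeat the following **pass**.

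1. Evaluate (3), obtaining $\hat z$. Compute $\rho=f-M\hat z$ on the open laws, and set $\rho=0$ on the closed laws.
2. Obtain $\hat h$ as in (5), and compute $\bar z=\hat z+\hat h$.
3. While there are a free $i$ and a frozen $j\in B$ with $T_{ij}\ne0$ and $\sigma_i\theta=\sigma_js_j$, exchange $j$ for $i$. Then store $z_B=\bar z_B$.
4. Freeze each free $i$ with $|\bar z_i|\ge\theta/2$, together with the other index of its law, if any.
5. Compute
$$
a=\Big\lfloor\max_{i\text{ free}}|\bar z_i|\Big\rfloor_2,\qquad
\theta_f=\Big\lfloor\max_{k\text{ open}}|f_k|\Big\rfloor_2,
$$
$$
\theta_B=\max\{\sigma_js_j/\sigma_i:\ i\text{ free},\ j\in B\text{ frozen},\ T_{ij}\ne0\},
$$
and $\theta_*=\max(\theta_f,\theta_B)$.
   * *Short step.* If $\max(a,\theta_*)\ge\tau\theta$, replace $\theta$ by $\max(a,\theta_*)$.
   * *Long step.* Otherwise set $z_j=0$ for all free $j\in B$. If $\theta_*=0$, evaluate (3) and stop. If not, replace $\theta$ by $H\theta_*$.

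Step 3 exchanges indices of equal weight, and step 4 changes no weight, so both preserve lightness. By (2), $\theta_B\le\theta$, and $B$ remains light at every level between $\theta_B$ and $\theta$.

### 4.2 Error analysis

**Lemma 2.** *Suppose a pass starts with a light basis, with $s\ge\theta$ and $|z|\le5s$, and with all open residuals at most $\theta/J$. Let $z^+$ be the exact vector after step 3. Then*

$$
|z^+-z|\le(2K/J+\gamma)s,\qquad |\bar z-z^+|\le\gamma s.
$$

*The open residuals of $z^+$ are at most $\gamma\theta$. Each closed residual has changed by at most $\gamma$ times the scale of its law.*

**Proof.** In this proof, call a factor *small* if it is at most $(2N\kappa K)^{O(1)}u$.

By Lemma 1(a), each term of (3) is at most $5\kappa s_i$ in magnitude. Hence $|\hat z-z|$ is bounded by a small multiple of $s$. An open law involves only indices of scale $\theta$, so its computed residual is in error by a small multiple of $\theta$. In particular $\|\rho\|\le2\theta/J$.

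Let $h\in L$ satisfy $Mh=\rho$ exactly. Then $\|h\|\le2K\theta/J$. The vector $z+h$ has the same closed residuals as $z$, and its open residuals are small multiples of $\theta$.

By (5) and $s\ge\theta$, the difference $\bar z-(z+h)$ is bounded by a small multiple of $s$. The vector $z^+-(z+h)$ lies in $L$ and agrees with this difference on the new basis, which is light. By Lemma 1(a), it too is bounded by a small multiple of $s$. Since $\|M\|\le5$, all the claims follow for a suitable $C_0$. ∎

**Proof of Theorem 3.** We show by induction that the following hold at the start of each of the first $5N$ passes.

(i) The basis is light, and $s\ge\theta$.

(ii) Free indices satisfy $|z_i|\le3\theta$, and open residuals are at most $\theta/J$.

(iii) Frozen indices satisfy $s_i/12\le|z_i|\le5s_i$.

They hold initially, and they imply the hypotheses of Lemma 2.

*Frozen indices.* If $|\bar z_i|\ge\theta/2$ in step 4, then $|z_i^+|\ge(1/2-\gamma)\theta$. The other unknown in its law has magnitude at least $(1/2-2\gamma)\theta/4$. Thus each unknown has magnitude between $\theta/9$ and $4\theta$ when it is frozen.

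A long step changes each basic coordinate by at most $2\tau\theta$. By Lemma 1(a), it changes $z$ by at most $2\lambda\tau s$. By Lemma 2 and (6), one pass therefore changes a frozen $z_i$ by at most

$$
(2K/J+\gamma+2\lambda\tau)s_i\le s_i/(250N).
$$

The total over $5N$ passes is at most $s_i/50$. This proves (iii), including at termination.

*Short steps.* After step 4, all free $|\bar z_i|$ are below $\theta/2$, and hence all open $|f_k|$ are below $\theta$. So the new level $\theta'$ lies between $\theta_B$ and $\theta$, which gives (i). Also $\gamma\theta\le\theta'/J$. The open residuals are thus at most $\theta'/J$, and free indices satisfy $|z_i|\le2a+\gamma\theta\le3\theta'$. This is (ii).

*Long steps.* Once the free basic coordinates are zero, (3) expresses each free unknown through frozen ones. The definition of $\theta_B$ gives

$$
|z_i|\le5\lambda\theta_B\qquad\text{for free }i. \tag{7}
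$$

The open residuals are then at most $25\lambda\theta_B+2\theta_f\le H\theta_*/J$. Together with (7), this is (ii). Moreover $\theta_B\le H\theta_*\le H\tau\theta\le\theta$, which gives (i).

*Number of passes.* Call a freezing or an exchange an *event*. Each index is frozen at most once. Each exchange removes a frozen index from the basis, and no frozen index ever enters. So there are at most $2N$ events.

A pass that follows a short step contains an event. Indeed, if $\theta'=\theta_B$, step 3 makes an exchange. If $\theta'=a$ or $\theta'=\theta_f$, some free unknown has magnitude at least $(1-1/J)\theta'$, and by Lemma 2 it is frozen in step 4.

A pass without an event is therefore the first pass or follows a long step. It leaves $\theta_*=\theta/H\ge\tau\theta$, so it ends with a short step. Hence one of any two consecutive passes contains an event, and the algorithm stops within $4N+1\le5N$ passes. Each exchange costs $O(N^2)$, as does the remainder of each pass. The total is $O(N^3)$.

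*The result.* At termination $\theta_B=\theta_f=0$. By (7), all free unknowns vanish, so all open laws hold exactly. For a free unknown every term of (3) is zero, so its computed value is zero too. By (iii), frozen unknowns are evaluated with relative error $O(N^2\kappa u)$.

A closed law has accumulated a residual of at most $5N(\gamma+10\lambda\tau)$ times its scale. By (iii), this is an $O(N\lambda\tau)$ fraction of each unknown in the law. A relative change of that order in its parameter makes the law hold exactly. The exact equations hold because $z\in L$. ∎

## 5 Obtaining the scaling for Theorem 3

We write (1) as a mixed system in the $N=3m+2n$ unknowns $(x,q,v,p,y)$. The exact equations are

$$
A^Tx=q,\qquad v-p=Ay, \tag{8}
$$

and the laws are $v_i=d_ix_i$, $p_i=b_i$ and $q_j=c_j$.

**Lemma 3.** *Every tableau entry of (8) has magnitude at most $\kappa_A$.*

**Proof.** A tableau column is a vector of minimal support with one entry equal to 1. Conversely, a vector of minimal support, divided by any one of its nonzero entries, is a tableau column. The two blocks of (8) share no unknowns, so we treat them separately.

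The tableaux of the range of $\bar A$ are the matrices $\bar A\bar A_I^{-1}$. The vectors $(x,-q)$ form the orthogonal complement of that range. Apart from identity rows, the tableaux of the two spaces are negative transposes of each other. This settles the first block.

In the second block, a vector of minimal support may consist of a single pair $v_i=p_i$. Otherwise it has $v_ip_i=0$ for every $i$, and $(v-p,y)$ is a vector of minimal support in the range of $\bar A$. In both cases the ratios of its nonzero entries are at most $\kappa_A$ in magnitude. ∎

**Proof of Theorem 1.** Choose powers of two $g_i$ with $g_i^2\le d_i<4g_i^2$, and put $g=\max g_i$. Give $v_i$ and $p_i$ the scale $g_i$, give $x_i$ the scale $1/g_i$, give $y_j$ the scale $g$, and give $q_j$ the scale $1/g$.

For the rest of the proof the unknowns are scaled. The two-term laws become $v=Wx$, where $W$ is diagonal with entries in $[1,4)$. It remains to verify (4).

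Any solution of (8) satisfies the power balance $x^T(v-p)=q^Ty$, and our scaling preserves this identity. For a nonsingular $n\times n$ submatrix $A_I$, the entries of $A_I^{-1}$ are at most $\kappa$ in magnitude. Since $g_i\le g$, it follows that $\|y\|_2\le n\kappa\|v-p\|_2$.

Put $R=\|Mz\|_2$. Then $\|q\|_2\le R$, and $v-p=Wx+e$ with $\|e\|_2\le2R$. Consequently

$$
\|x\|_2^2\le x^TWx=q^Ty-x^Te\le n\kappa R\,(4\|x\|_2+2R)+2R\|x\|_2 .
$$

This gives $\|x\|_2\le7n\kappa R$, and then $\|v\|_2\le29n\kappa R$ and $\|y\|_2\le30n^2\kappa^2R$. So (4) holds with $K=30n^2\kappa^2\sqrt N$. Theorem 3 and Lemma 3 complete the proof. ∎

## 6 General mixed systems

Without positivity, the power balance gives no bound, and we have no scaling that satisfies (4). We instead search for the magnitudes of a solution directly. The search begins with a combinatorial estimate, in the tradition of Olschowka and Neumaier [1996] and Murota [2000]. It then halves the scales that are certified to be too large, as Chubanov [2015] does for linear inequalities.

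### 6.1 The initial scaling

A law with parameter zero can be appended to $Z$ as a unit row, so assume that all $d_k\ne0$. Next we make the system homogeneous. Add an unknown $z_0$. For each source law, add a copy of $z_0$, tied to $z_0$ by an exact equation, and multiply the source by that copy. These changes do not increase $\Delta$.

We now write $N$ for the new number of unknowns, which is at most twice the old number plus one. There are $N-1$ homogeneous equations, and the laws are $z_{i_k}=d_kz_{j_k}$ for $k=1,\dots,r$.

Let $\zeta(d)$ be the vector of signed maximal minors of the coefficient matrix. It solves the system for every $d$. Expanding along the rows of the laws gives

$$
\zeta_e(d)=\sum_{S\subseteq\{1,\dots,r\}}c_{e,S}\prod_{k\in S}d_k .
$$

The coefficients are integers with $|c_{e,S}|\le\Delta$. Moreover, $c_{e,S}\ne0$ exactly when

$$
\{e\}\cup\{j_k:k\in S\}\cup\{i_k:k\notin S\}
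$$

is a basis, necessarily with $r+1$ elements. Define

$$
s_e^0=\max\Big\{\prod_{k\in S}\lfloor|d_k|\rfloor_2:\ c_{e,S}\ne0\Big\}.
$$

Finding $s_e^0$ is a weighted matroid intersection problem. One matroid consists of the sets that, together with $e$, extend to a basis. The other allows one index from each law. The weight of $j_k$ is the exponent of $d_k$, and the weight of $i_k$ is zero. A heaviest common independent set of size $r$ can be found, or shown not to exist, with polynomially many independence tests, additions and comparisons (Frank [1981]).

If $s_e^0=0$, then $\zeta_e$ vanishes identically. We set all such unknowns to zero, delete their columns from $Z$, and discard dependent rows. The two unknowns of a law are deleted together, because $\zeta_{i_k}=d_k\zeta_{j_k}$, and the law is deleted with them. The unknown $z_0$ survives, because $\zeta_0$ is, up to sign, the determinant of the original system.

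From now on $L$ is the reduced space. It contains every $\zeta(d')$. We keep $N$ and $r$ as upper bounds on the numbers of unknowns and laws.

**Lemma 4.** *Let $0<\eta\le1$. Every $d'$ with $|d'-d|\le\eta|d|$ satisfies $|\zeta(d')|\le8^r\Delta\,s^0$. For each $e$, some such $d'$ satisfies $|\zeta_e(d')|\ge\eta^rs_e^0$.*

**Proof.** There are at most $2^r$ terms, each at most $4^r\Delta s_e^0$ in magnitude. This gives the upper bound.

Both coefficients of an affine function $g(t)$ are at most $\eta^{-1}\max|g(1\pm\eta)|$ in magnitude. Apply this in each variable of $\zeta_e(t_1d_1,\dots,t_rd_r)$. That polynomial has a coefficient of magnitude at least $s_e^0$, and the lower bound follows. ∎

### 6.2 Testing a scaling

Fix $\eta=N^{C_1}u$, rounded to a power of two, with $C_1$ a sufficiently large absolute constant. For a positive vector $s$, put $\omega_k(s)=\max(s_{i_k},|d_k|s_{j_k})$ and

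$$
P(s)=\{z\in L:\ |z|\le s,\ \ |z_{i_k}-d_kz_{j_k}|\le\eta\,\omega_k(s)\text{ for all }k\},
$$

$$
\phi_e(s)=\max\{|z_e|/s_e:\ z\in P(s)\}.
$$

A small $\phi_e(s)$ means that no approximate solution reaches the scale $s_e$. We estimate these numbers with one QR factorization.

Take a basis from Lemma 1(b) for the weights $s$, and put $Q_{ij}=T_{ij}s_j/s_i$. The vectors $z/s$ with $z\in L$ are exactly the vectors $Q\xi$. Let row $k$ of a matrix $M$ have the entries $s_{i_k}/\omega_k$ and $-d_ks_{j_k}/\omega_k$ in columns $i_k$ and $j_k$. Compute the Householder triangular factor $U$ of

$$
G=\begin{pmatrix}MQ\\ \eta I\end{pmatrix},
$$

and solve $UX=\eta I$ by back substitution. Here $U$ and $X$ denote the computed matrices. Let $Y$ be the exact product $QX$, and let $\ell_e$ be the 2-norm of its row $e$.

**Lemma 5.** *For every vector $t$ we have $\|MYt\|_2\le2\eta\|t\|_2$. Moreover,*

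$$
\frac{\ell_e}{6\sqrt N}\le\phi_e(s)\le3\sqrt N\,\ell_e. \tag{9}
$$

*The entries of $Y$ and the numbers $\ell_e$ can be computed with absolute error $N^{O(1)}u$.*

**Proof.** The entries of $G$ are bounded by 6 and are formed with absolute error $O(u)$. Householder factorization and back substitution are backward stable (Higham [2002], Theorems 19.4 and 8.5). Hence

$$
G+E=VU,\qquad (U+E_j)X_j=\eta I_j,
$$

where $V$ has orthonormal columns, $X_j$ and $I_j$ are $j$th columns, and $\|E\|_2,\|E_j\|_2\le N^{O(1)}u$.

The least singular value of $G$ is at least $\eta$. For large $C_1$, that of $U+E_j$ is therefore at least $\eta/2$, and so $\|X_j\|_2\le2$. It follows that $\|GX-\eta V\|_2\le N^{O(1)}u\le\eta/2$. Thus

$$
\tfrac12\|t\|_2\le\big\|(MYt/\eta,\ Xt)\big\|_2\le2\|t\|_2. \tag{10}
$$

This proves the first claim and shows that $X$ is nonsingular.

Let $z\in P(s)$, and write $z/s=QXt$. The entries of both $Xt$ and $MYt/\eta$ are at most 1 in magnitude. By (10), $\|t\|_2\le3\sqrt N$, which gives the upper bound in (9).

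Conversely, let $\|t\|_2=1$. Then $\|Yt\|\le6\sqrt N$ and $\|MYt\|\le2\eta$. So the vector $z$ with $z/s=Yt/(6\sqrt N)$ lies in $P(s)$. Choosing $t$ along row $e$ of $Y$ gives the lower bound.

The last claim holds because $Q$ and $X$ have bounded entries. ∎

### 6.3 The algorithm

Start with $s=s^0$. In each **round**, compute approximations $\hat\ell_e$. For $C$ large enough in Theorem 2, their errors are at most $N^{-3/2}/2000$.

* If every $\hat\ell_e\ge N^{-3/2}/400$, stop.
* Otherwise halve each $s_e$ for which $\hat\ell_e\le N^{-1/2}/8$, and begin another round.

**Lemma 6.** *There are at most $r\log_2(8/\eta)+\log_2\Delta+2$ rounds.*

**Proof.** Consider a round that does not stop. By (9), a halved index has $\phi_e(s)\le1/2$, and an index that is not halved has $\phi_e(s)\ge1/(54N)$.

The new scaling satisfies $s'\ge s/2$, so $P(s')\supseteq\frac12P(s)$. Therefore $\phi_e(s')\ge\phi_e(s)$ if $e$ was halved, and $\phi_e(s')\ge1/(108N)$ if it was not. It follows that *once an index has escaped halving, it satisfies $\phi_e\ge1/(108N)$ in all later rounds.* By (9), it then has $\ell_e\ge N^{-3/2}/324$ and passes the stopping test.

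Next fix $d'$ with $|d'-d|\le\eta|d|$ and $\zeta(d')\ne0$, and put $\nu=\|\zeta(d')/s\|$. Then $\zeta(d')/\nu\in P(s)$, so each halved index has $|\zeta_e(d')|/s_e\le\nu/2$. Hence $\nu$ never increases. By Lemma 4, it stays at most $8^r\Delta$.

Suppose $e$ fails the stopping test after $R$ complete rounds. It was then halved in every one of them, so $s_e=2^{-R}s_e^0$. Choosing $d'$ for this $e$ as in Lemma 4 gives $2^R\eta^r\le8^r\Delta$. ∎

**Proof of Theorem 2.** When the rounds stop, every $\ell_e\ge N^{-3/2}/500$. We need a single vector $Yt$ with no small component. We obtain it by the sign argument of Bang [1951].

Let $a_e$ be row $e$ of $Y$, normalized to unit length. Choose signs $\beta_e=\pm1$ and put $t=\sum_e\beta_ea_e$, so that $\|t\|_2\le N$. The numbers $\beta_ea_e^Tt$ can be computed from the signs with error $N^{O(1)}u\le1/4$.

While one of the computed numbers is at most $1/2$, reverse the corresponding sign. This increases $\|t\|_2^2$ by $4-4\beta_ea_e^Tt\ge1$. After at most $N^2$ reversals, all $|a_e^Tt|\ge1/4$.

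Define $z\in L$ by $z/s=Yt$. Then

$$
|z_e|\ge\frac{s_e}{2000N^{3/2}},\qquad |z_{i_k}-d_kz_{j_k}|\le2N\eta\,\omega_k(s).
$$

The residual of law $k$ is thus at most $4000N^{5/2}\eta\max(|z_{i_k}|,|d_kz_{j_k}|)$. So $d_k'=z_{i_k}/z_{j_k}$ differs from $d_k$ by a relative amount $O(N^{5/2}\eta)$, and $z$ solves the system with parameters $d'$ exactly.

We compute $Yt$ with absolute error $N^{O(1)}u$. By the lower bound on its components, the relative error in each is also $N^{O(1)}u$. Dividing by $z_0\ne0$ and restoring the deleted zeros gives an $\epsilon$-solution of the original system.

The work consists of at most $N$ matroid intersections, the rounds of Lemma 6 at $O(N^3+N^2\log\Delta)$ operations each, and $O(N^4)$ operations for the signs. ∎

## 7 Forward errors

Theorem 2 turns any bound for relative perturbations of the parameters into an error bound for an algorithm. For example, let $D$ be positive diagonal and let $c=0$. Theorem 2 of Vavasis [1992] states that relative changes of size $\epsilon<1/3$ in $D$ and $b$ move $y$ by at most $\epsilon\chi_A(\bar\chi_A+8/3)\|b\|$. Here $\chi_A$ and $\bar\chi_A$ are Stewart's constants. Since $\|y'\|\le\frac43\chi_A\|b\|$, an $\epsilon$-solution satisfies

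$$
\|\hat y-y\|\le\epsilon\,\chi_A(\bar\chi_A+4)\|b\|.
$$

This is his ideal bound, with 4 in place of $8/3$.

There is no uniform relative bound for individual components, as the current through a nearly balanced Wheatstone bridge shows. Such balances are rare, however, within any tolerance range for the parameters. Cheung and Cucker [2009] proved a first-order statement of this kind for random sparse matrices. The next theorem covers finite perturbations of mixed systems.

**Theorem 4.** *Consider a mixed system with $r\ge1$ laws that is nonsingular at nominal parameter values. Draw the nonzero parameters independently and uniformly within relative distance $0<\delta\le1/2$ of those values. Let $0<\beta<1$, and suppose*

$$
\alpha=\Big(\frac{6r(N+1)}{\beta}\Big)^2\frac\epsilon\delta\le\frac14 .
$$

*With probability at least $1-\beta$, the system has a unique solution $z$, and every $\epsilon$-solution satisfies $|\hat z-z|\le5\alpha|z|$.*

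**Proof.** Cramer's rule involves $N+1$ determinants, each affine in each parameter. Let $g$ be one that does not vanish identically. For a set $S$ of random parameters, put

$$
h_S=\Big|\frac{\partial_Sg(d)}{g(d)}\Big|\prod_{k\in S}|d_k|.
$$

By Taylor's formula, $|d'-d|\le\epsilon|d|$ implies

$$
|g(d')/g(d)-1|\le\Sigma,\qquad\text{where }\Sigma=\sum_{S\ne\emptyset}\epsilon^{|S|}h_S .
$$

Let $S=\{k_1,\dots,k_l\}$ with $\partial_Sg\not\equiv0$. Differentiating one variable at a time writes $h_S$, almost surely, as a product of factors $|d_{k_j}|/|d_{k_j}-\rho_j|$. Here $\rho_j$ does not depend on $d_{k_1},\dots,d_{k_j}$.

Whatever the value of $\rho_j$, the square root of the $j$th factor has mean at most $2\sqrt{(1+\delta)/\delta}\le3/\sqrt\delta$ over $d_{k_j}$. Integrating in the order $k_1,\dots,k_l$ gives $\mathbb E\sqrt{h_S}\le(3/\sqrt\delta)^{|S|}$. Therefore

$$
\mathbb E\sqrt\Sigma\le\big(1+3\sqrt{\epsilon/\delta}\big)^r-1\le6r\sqrt{\epsilon/\delta}.
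$$

By Markov's inequality, $\Sigma>\alpha$ has probability at most $\beta/(N+1)$.

With probability at least $1-\beta$, then, every admissible $d'$ changes each determinant by a relative amount at most $\alpha$. In that case $|z'-z|\le\frac83\alpha|z|$. Adding $|\hat z-z'|\le\epsilon|z'|$ and using $\epsilon\le\alpha$ completes the proof. ∎

In particular, the algorithm of Theorem 1 typically recovers every component of both $x$ and $y$ to high relative accuracy. This holds with both kinds of source present and for any spread of the nominal weights.

## 8 Open questions

1. Can Theorem 2 be achieved in $O(N^3)$ operations? When $\Delta=1$, our bound for the rounds alone is $O(N^4\log(1/u))$.

2. For networks, can the guarantee of Theorem 1 be obtained in nearly linear time? The bases become spanning trees, but each pass still examines the whole graph.

3. What is possible when one parameter occurs in several laws and must be perturbed equally in all of them? An ideal transformer is an example. Theorem 2 perturbs the occurrences separately.

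4. Can exact elimination be avoided for a real matrix $A$ with moderate $\kappa_A$, while keeping the cost at $O(m^3)$?

5. How small can the exponent $C$ be made? We have not optimized it, and we have not tested the algorithms numerically.
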